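# Egalitarian EFX with Few Discarded Goods: Tight Bounds for $(p,q)$-bounded and Restricted Additive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted additive valuations and $(\infty,1)$-bounded valuations both admit EFX allocations that discard at most $\lfloor n/2\rfloor-1$ goods, where $n$ is the number of agents. We ask what governs this number, and find a different answer for each class.

If valuations are monotone and any two agents share at most $q$ relevant goods, every partial EFX allocation can be turned, without lowering any agent's value, into one that discards $O(q^{1/3}n^{2/3})$ goods. For $q=1$ the bound is $O(\sqrt n)$. If valuations are restricted additive with nonzero values in $[1,\rho]$, some EFX allocation attains the optimal max-min value and discards $O(\sqrt{\rho n})$ goods.

Among EFX allocations that maximize the minimum value, these bounds are tight up to constant factors for $q\le n$ and $1<\rho\le n$. We also show that nothing needs to be discarded when $q=1$ and every agent values any two of her relevant goods at least as much as any single good. Our lower bounds do not rule out complete EFX allocations with a smaller minimum value.

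## 1 Introduction

The mathematical study of fair division goes back to Steinhaus [21], and for a long time it concerned divisible resources. With indivisible goods, envy cannot always be avoided. A central substitute is *envy-freeness up to any good*, or EFX [8], under which no agent prefers a proper subset of another agent's bundle to her own.

Complete EFX allocations need not exist for monotone valuations [3], and their existence for additive valuations is open. One way to keep the guarantee exact is to discard some goods [7]. Discarding $n-1$ goods always suffices [12], and so does $n-2$ [6, 18]. Sublinear bounds are known for additive valuations when EFX is relaxed to $(1-\varepsilon)$-EFX [11, 20].

Two classes are known to do better than $n-2$. The first consists of *restricted additive* valuations, where each good has one inherent value and each agent values it at that amount or at zero. Akrami, Rezvan and Seddighin [4] showed that $\lfloor n/2\rfloor-1$ discarded goods suffice here.

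The second comes from the *$(p,q)$-bounded* valuations of Christodoulou et al. [13], where each good matters to at most $p$ agents and any two agents share at most $q$ goods. Kaviani, Seddighin and Shahrezaei [15] obtained the same bound $\lfloor n/2\rfloor-1$ for $(\infty,1)$-bounded valuations. They placed it in a list of guarantees that coincide for the two classes.

We ask whether this coincidence reflects the classes or the proofs. A matching lower bound for arbitrary EFX allocations would refute the additive EFX conjecture, so we ask the question under a mild efficiency requirement: *how many goods must an EFX allocation discard if the worst-off agent is to be as well off as EFX permits?* We answer it up to constant factors.

> For restricted additive valuations the answer is exactly $\lfloor n/2\rfloor-1$ in the worst case, but a linear number requires nonzero values that differ by a factor of order $n$. For $(\infty,1)$-bounded valuations the answer is $\Theta(\sqrt n)$, however widely the values differ.

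The upper bounds also improve the published bounds for EFX with no efficiency requirement. They are sublinear for monotone $(\infty,q)$-bounded valuations whenever $q=o(n)$, and for restricted additive valuations whenever the ratio of nonzero values is $o(n)$.

## 2 Basic Concepts

An instance has a set $N$ of $n\ge2$ agents, a finite set $M$ of goods, and monotone valuations $v_i:2^M\to\mathbb R^{\ge0}$ with $v_i(\emptyset)=0$. We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$. The letter $\mathrm e$ denotes Euler's number.

**Definition 2.1.** A good $g$ is *relevant* to agent $i$ if $v_i(S+g)>v_i(S)$ for some $S$. Let $M[i]$ be the set of such goods, so that $v_i(S)=v_i(S\cap M[i])$. The valuations are *$(p,q)$-bounded* if every good is relevant to at most $p$ agents and $|M[i]\cap M[j]|\le q$ for all $i\ne j$.

**Definition 2.2.** The valuations are *restricted additive with values in $[1,\rho]$* if each good has an inherent value $v(g)\in[1,\rho]$ and $v_i(S)=v(S\cap M[i])$, where $v(S)=\sum_{g\in S}v(g)$.

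**An allocation** is a partition $\langle X_0,X_1,\dots,X_n\rangle$ of $M$. The *pool* $X_0$ holds the discarded goods, and $X$ is *complete* if $X_0=\emptyset$. The allocation is *clean* if $X_i\subseteq M[i]$ for every agent $i$. The *clean part* of $X$ is obtained by moving each $X_i\setminus M[i]$ to the pool, which changes no agent's value.

Agent $i$ *envies* a set $S$ if $v_i(S)>v_i(X_i)$. A set is *safe* if no agent envies any proper subset of it, and a *minimal envied set* is a safe set that somebody envies. The allocation is *EFX* if $X_1,\dots,X_n$ are all safe. An EFX allocation is *egalitarian* if it maximizes $\min_i v_i(X_i)$ over all EFX allocations, complete or not.

**Observation 2.3.** If every agent's value in $X'$ is at least her value in $X$, and every bundle of $X'$ is safe with respect to $X$, then $X'$ is EFX.

In particular, taking the clean part preserves EFX. So does rotating bundles along a cycle of envy.

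**Envy Graph, Source Forest, and Champion Graph.** The *envy graph* has an edge $i\to j$ when $i$ envies $X_j$. A *source* is an agent whom nobody envies. If the graph is acyclic, we obtain a *source forest* by choosing for each non-source one agent who envies her as her parent. Each tree is rooted at a source. A tree *meets* a good if the good is relevant to one of its agents.

The next definition follows the group champion graph of Chaudhury et al. [11].

**Definition 2.4.** Let $X$ be an EFX allocation with an acyclic envy graph, and fix a source forest. Call $X$ *blocked* if for every source $s$ and every $z\in X_0$, some agent envies $X_s+z$.

For each such pair, choose a minimal envied set $S(s,z)\subseteq X_s+z$ and an agent $t(s,z)$ who envies it. The *champion graph* has the sources as vertices. For each pair $(s,z)$ it has an arc labelled $z$ from $s$ to the root of the tree containing $t(s,z)$. A directed cycle, possibly a loop, is *rainbow* if its labels are distinct.

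Agent $t(s,z)$ envies $X_s+z$ but not $X_s$. Hence $z$ is relevant to her, and her tree meets $z$.

**Lemma 2.5.** Suppose the champion graph of a blocked allocation $X$ has a rainbow cycle. Then there are an EFX allocation $X'$ and a nonempty set $A$ of agents such that every agent in $A$ strictly gains and every other agent keeps her bundle. The set $A$ is a union of forest paths that start at sources.

**Proof.** Let the cycle be $s_1\to\dots\to s_\ell\to s_1$, with label $z_i$ on the arc leaving $s_i$. Consider the forest path from $s_{i+1}$ to $t(s_i,z_i)$, with indices modulo $\ell$. Give $S(s_i,z_i)$ to its last agent, and give every other agent on it the bundle of her successor.

These paths lie in different trees. The sets $S(s_i,z_i)$ are disjoint, and they use only pool goods and the bundles released by $s_1,\dots,s_\ell$. Every agent on a path strictly gains, and Observation 2.3 applies. ∎

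The next lemma is Sivashankar's permutation count [20, Theorems 3 and 5], adapted to our notation.

**Lemma 2.6.** Suppose $X$ is blocked, $|X_0|=k\ge1$, and the champion graph has no rainbow cycle. Let $d_z$ be the number of trees that meet $z$. Then
$$\sum_{z\in X_0}d_z\ \ge\ k^2/\mathrm e,$$
and at least $k+1$ trees meet a good of $X_0$.

**Proof.** Fix a source $s_0$ that is the head of some arc. For an ordering $\pi$ of $X_0$, start at $s_0$ and follow the arcs whose labels are given by $\pi$. This walk repeats no vertex, since otherwise it would contain a rainbow cycle. Its $k+1$ vertices prove the second claim.

Let $\sigma_\pi(z)$ be the head of the arc labelled $z$ on this walk. The map $\sigma_\pi$ is injective, and there are at most $\prod_z d_z$ possibilities for it.

Suppose two different orderings give the same map $\sigma$. Their walks visit some two vertices in opposite orders, so the union of the walks contains a directed cycle. In this union, every arc entering $\sigma(z)$ has label $z$. The cycle is therefore rainbow, a contradiction. Hence
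$$(k/\mathrm e)^k\le k!\le\prod_z d_z\le\Big(\frac1k\sum_z d_z\Big)^k. \qquad ∎$$

### 2.1 A General Framework

As in [15], each algorithm consists of update rules, a potential $\phi$ compared lexicographically, and a final step. We repeatedly apply the first applicable rule. Every update increases $\phi$, and there are finitely many allocations, so the final step is reached. We make no claim about running time.

## 3 Results Overview

We prove three upper bounds and match them with one family of instances.

- For monotone $(p,q)$-bounded valuations, every EFX allocation can be improved to one with a small pool, at no loss to any agent (Theorem 5.2).
- For restricted additive valuations with values in $[1,\rho]$, some EFX allocation attains the optimal max-min value and discards at most $\min\{\sqrt{\mathrm e\rho n},\lfloor n/2\rfloor-1\}$ goods (Theorem 6.6).
- For $(\infty,1)$-bounded valuations in which any two relevant goods are worth at least as much as any single good, every EFX allocation can be completed at no loss to any agent (Theorem 7.3). This covers additive agents whose own nonzero values lie within a factor of 2.
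- For egalitarian EFX allocations, the first two bounds are tight up to constant factors, and the factor 2 in the third is sharp (Theorem 8.2).

| Valuations | Earlier bound, any EFX allocation | Worst case, egalitarian EFX |
|---|---|---|
| Monotone, $(\infty,1)$-bounded | $\lfloor n/2\rfloor-1$ [15] | $\Theta(\sqrt n)$ |
| Monotone, $(\infty,q)$-bounded, $2\le q\le n$ | $n-2$ [18] | $\Theta(q^{1/3}n^{2/3})$ |
| Restricted additive, values in $[1,\rho]$, $1<\rho\le n$ | $\lfloor n/2\rfloor-1$ [4] | $\Theta(\sqrt{\rho n})$ |
| Restricted additive, arbitrary values | $\lfloor n/2\rfloor-1$ [4] | exactly $\lfloor n/2\rfloor-1$ |
| Additive, $(\infty,1)$-bounded, values in $[1,2]$ | $\lfloor n/2\rfloor-1$ [15] | $0$ |

*Table 1: Number of discarded goods for $n\ge4$.*

Lemma 2.6 says that a large pool which cannot be reduced must be relevant to many trees. Earlier work makes the pool sparse by ignoring goods of small value, which costs a factor of $1-\varepsilon$. We use two sources of sparsity that cost nothing in fairness.

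For $(p,q)$-bounded valuations, sparsity follows from double counting. For restricted additive valuations, all agents may want the same goods, and we need a new update rule. If a tree values many pool goods, its agents take them and pass parts of their own bundles toward the root. Each agent withholds at most one good's worth of what she receives, so some of the gain reaches the source.

The complete allocation rests on a different idea. We add pool goods to sources until they become envied. Either the pool runs out or an envy cycle appears.

Two questions remain open here. We do not know whether a sublinear bound holds for all restricted additive valuations. By Theorem 8.2, such a bound would have to give up max-min optimality. We also do not settle the existence of complete EFX allocations for all $(\infty,1)$-bounded valuations.

## 4 Further Related Work

**Rainbow cycles.** Chaudhury et al. [11] introduced the rainbow cycle number to obtain $(1-\varepsilon)$-EFX allocations with few discarded goods. Their bound was improved in [2, 5, 9]. Sivashankar [20] proved a linear bound on this number, which gives $O(\sqrt{n/\varepsilon})$ discarded goods for additive valuations.

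**Graphs and hypergraphs.** Complete EFX allocations exist on simple graphs [13], on multigraphs with cancelable valuations [1], and on hypergraphs of girth at least four [17]. The $(\infty,1)$-bounded instances are the hypergraphs of girth at least three. For these, Kakatelis et al. [14] simplified the EF2X and approximation results of [15], and gave related guarantees when edges may appear twice. Prakash HV [19] has since obtained $1/\sqrt2$-EFX for all additive valuations.

**Limits of monotone updates.** Chaudhury, Garg and Mehlhorn [10] gave a partial EFX allocation that no complete one Pareto dominates. Kaviani et al. [15] gave a four-agent instance in which an incomplete allocation maximizes the potential of [4]. Section 8 measures how large such obstructions can be.

## 5 A Warmup: Sublinear Charity for $(p,q)$-bounded Valuations

We start from any EFX allocation and use the potential
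$$\phi(X)=\Big[\sum_{i\in N} v_i(X_i),\ \sum_{i\in N}|X_i|\Big].$$
The first two rules are standard [12].

### 5.1 Update Rules

**Rule 1.** If the envy graph has a cycle, rotate the bundles along it. Otherwise, if somebody envies the pool, give a minimal envied subset of the pool to an agent who envies it, and return her old bundle to the pool.

**Rule 2.** If nobody envies $X_s+z$ for some source $s$ and some $z\in X_0$, give $z$ to $s$.

**Rule 3.** Since Rules 1 and 2 do not apply, $X$ is blocked. If its champion graph has a rainbow cycle, apply Lemma 2.5.

**Lemma 5.1.** Each rule preserves EFX, lowers no agent's value, and increases $\phi$.

**Proof.** EFX follows from Observation 2.3 and Lemma 2.5. Rules 1 and 3 raise some value and lower none. Rule 2 lowers no value and allocates one more good. ∎

### 5.2 Final Step

When no rule applies, we return the allocation.

**Theorem 5.2.** Let the valuations be monotone and $(p,q)$-bounded, and let $X$ be an EFX allocation. There is an EFX allocation in which every agent has at least her value in $X$, nobody envies the pool, and the number $k$ of discarded goods satisfies
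$$k\le\min\{\,n-1,\ \mathrm ep,\ 2(qn^2)^{1/3}+3\,\}.$$
If $q=1$, then also $k\le3.2\sqrt n$.

**Proof.** Only the bounds on $k$ remain, and we may assume $k\ge1$. Let $Z$ be the final pool. Let $a_z$ be the number of agents to whom $z$ is relevant, and put $I=\sum_{z\in Z}a_z$.

Since $a_z\ge d_z$, Lemma 2.6 gives $k\le n-1$ and $I\ge k^2/\mathrm e$. As $I\le pk$, we get $k\le\mathrm ep$.

The other two bounds use the double counting of Kővári, Sós and Turán [16]. Counting ordered pairs of agents together with a good relevant to both gives $\sum_z a_z(a_z-1)\le qn^2$. The average of the $a_z$ is at least $k/\mathrm e$. So if $k>\mathrm e$, convexity yields
$$qn^2\ \ge\ k\cdot\frac k{\mathrm e}\Big(\frac k{\mathrm e}-1\Big)\ \ge\ \frac{(k-\mathrm e)^3}{\mathrm e^2}.$$
Thus $k\le\mathrm e+(\mathrm e^2qn^2)^{1/3}\le3+2(qn^2)^{1/3}$.

Now let $q=1$ and put $x_i=|Z\cap M[i]|$. Two distinct goods are both relevant to at most one agent. Therefore
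$$\frac{I^2}{n}-I\ \le\ \sum_i x_i(x_i-1)\ \le\ k^2\ \le\ \mathrm eI.$$
Hence $I\le(\mathrm e+1)n$, and $k\le\sqrt{\mathrm e(\mathrm e+1)n}\le3.2\sqrt n$. ∎

If the starting allocation is egalitarian, so is the result. For additive valuations we may instead start from the allocation of [7] and retain half of the optimal Nash welfare.

## 6 $O(\sqrt{\rho n})$ Discarded Goods for Restricted Additive Valuations

Throughout this section, the valuations are restricted additive with values in $[1,\rho]$. Until the final step we maintain a clean EFX allocation. We use two facts.

- **(F1)** If $i$ envies $j$ in a clean allocation, then $v(X_i)<v(X_j)$. So the envy graph is acyclic, and an agent of minimum value is a source.
- **(F2)** If $i$ envies $j$ in an EFX allocation, then $X_j\subseteq M[i]$. Otherwise, removing a good irrelevant to $i$ would leave her envy intact.

For a clean allocation, let $\phi(X)$ list the values $v(X_s)$ of the sources in nondecreasing order, padded with $\infty$ to length $n$. By (F1), its first entry is the minimum value of an agent. This potential and the process below come from [4], in the form used in [15].

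### 6.1 Envy Elimination

While some agent envies $X_j-g$ for an agent $j$ and a good $g\in X_j$, move $g$ to the pool. The result is EFX.

**Lemma 6.1.** Envy elimination keeps a clean allocation clean and does not decrease $\phi$.

**Proof.** Agent $j$ is envied both before and after a step. Any other envied agent stays envied, because her bundle is unchanged and nobody's value rises. So a step can only delete finite entries from $\phi$. ∎

**Lemma 6.2.** Let $X$ and $X'$ be clean allocations that give the same bundle to every agent outside a set $A$. Let $s\in A$ be a source of $X$, and put $\tau=v(X_s)$. If $v(X_i)\ge\tau$ and $v(X'_i)>\tau$ for all $i\in A$, then $\phi(X')>\phi(X)$.

**Proof.** Let $i$ be a source of $X'$ with $v(X'_i)\le\tau$. Then $i\notin A$. An agent who envied $i$ in $X$ would have value below $\tau$ by (F1). She would therefore lie outside $A$ and still envy $i$ in $X'$. So $i$ is also a source of $X$, with the same bundle.

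Thus the entries of $\phi(X')$ that are at most $\tau$ form a sub-multiset of those of $\phi(X)$. It is a proper one, since the entry of $s$ is missing. The claim follows. ∎

We start with an allocation that maximizes $\min_i v_i(X_i)$ over all allocations, take its clean part, and run envy elimination. We also run envy elimination after every update and then fix a source forest.

### 6.2 Update Rule 1

If a pool good is relevant to a source, give it to her. Otherwise, suppose some agent $j$ envies the pool. Give $X_0\cap M[j]$ to $j$, and give every other agent on the forest path from the root to $j$ the bundle of her successor. Return the root's old bundle to the pool.

**Lemma 6.3.** Rule 1 produces a clean allocation and increases $\phi$.

**Proof.** The result is clean by (F2). The affected agents form a path that starts at a source, and all of them gain. By (F1), Lemma 6.2 applies. ∎

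### 6.3 Update Rule 2

For a tree $T$, let $P_T$ be the set of pool goods that it meets. The rule applies if
$$|P_T|>\rho\,(|T|-1).$$

Let $s$ be the root of $T$ and put $\tau=v(X_s)$. Partition $P_T$ into sets $Q_j\subseteq M[j]$ for $j\in T$. Process $T$ from the leaves toward the root. Agent $j$ receives
$$R_j=Q_j\cup\bigcup_{c\text{ a child of }j}S_c.$$
If $j\ne s$, she passes to her parent an inclusion-maximal set $S_j\subseteq X_j$ satisfying
$$v(X_j\setminus S_j)+v(R_j)>\tau. \tag{1}$$
Such a set exists because $v(X_j)>\tau$ by (F1). Her new bundle is $(X_j\setminus S_j)\cup R_j$. The root's new bundle is $X_s\cup R_s$.

**Lemma 6.4.** Rule 2 produces a clean allocation and increases $\phi$.

**Proof.** By (F2), every good that an agent receives from a child is relevant to her, so the result is clean. By (1), every non-root agent of $T$ ends with value above $\tau$. It remains to show that $R_s\ne\emptyset$, for then Lemma 6.2 applies with $A=T$.

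Suppose first that $S_j=X_j$ for some $j\ne s$. Then the parent of $j$ receives value more than $\tau$. If she is not the root, maximality makes her pass on her entire old bundle too. Repeating this along the path to the root gives $R_s\ne\emptyset$.

Otherwise, every $j\ne s$ has a good $g\in X_j\setminus S_j$. By maximality,
$$v(X_j)-v(S_j)-v(g)+v(R_j)\ \le\ \tau\ <\ v(X_j),$$
and so $v(S_j)\ge v(R_j)-\rho$. Summing over the non-root agents gives
$$v(R_s)\ \ge\ v(P_T)-\rho(|T|-1)\ \ge\ |P_T|-\rho(|T|-1)\ >\ 0. \qquad ∎$$

### 6.4 Update Rule 3

Suppose Rules 1 and 2 do not apply. We build a *padded* allocation $Y$, starting from $Y=X$. While nobody envies $Y_s+z$ for some source $s$ and some $z\in Y_0$, give $z$ to $s$.

No good of $X_0$ is relevant to a source. Hence padding changes neither the agents' values nor the envy graph. The allocation $Y$ is EFX and blocked, and it has the same source forest as $X$.

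Rule 3 applies if the champion graph of $Y$ has a rainbow cycle. In that case, apply Lemma 2.5 to $Y$ and replace $X$ by the clean part of the result.

**Lemma 6.5.** Rule 3 increases $\phi$.

**Proof.** Let $A$ be the set given by Lemma 2.5. An agent $i\notin A$ ends with $Y_i\cap M[i]=X_i$, and every agent in $A$ strictly gains. Since $A$ is a union of paths that start at sources, (F1) shows that an agent of minimum old value in $A$ is a source. Lemma 6.2 applies. ∎

### 6.5 Final Step

When no rule applies, we return the padded allocation $Y$.

**Theorem 6.6.** For restricted additive valuations with values in $[1,\rho]$, there is an EFX allocation that maximizes $\min_i v_i(X_i)$ over all allocations and discards at most
$$\min\{\sqrt{\mathrm e\rho n},\ \lfloor n/2\rfloor-1\}$$
goods. Nobody envies its pool.

**Proof.** The first entry of $\phi$ starts at the optimal max-min value and never decreases. The pool is unenvied because Rule 1 does not apply.

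Let $k=|Y_0|$ and assume $k\ge1$. Since Rules 2 and 3 do not apply, Lemma 2.6 gives
$$\frac{k^2}{\mathrm e}\ \le\ \sum_{z\in Y_0}d_z\ \le\ \sum_T|P_T|\ \le\ \rho\sum_T(|T|-1)\ \le\ \rho n.$$
By the same lemma, at least $k+1$ trees meet a pool good. Each of them has at least two agents, because no pool good is relevant to a source. Hence $k+1\le\lfloor n/2\rfloor$. ∎

## 7 Complete EFX for $(\infty,1)$-bounded Valuations under a Pair Condition

Monotone valuations satisfy the *pair condition* if
$$v_i(\{g,g'\})\ge v_i(\{h\})$$
for every agent $i$, all distinct $g,g'\in M[i]$, and every $h\in M$. In this section the valuations are $(\infty,1)$-bounded and satisfy this condition.

We maintain a clean EFX allocation, taking the clean part at the start and after every update. The potential is that of Section 5. Call an agent *full* if she holds at least two goods.

**Lemma 7.1.** In a clean EFX allocation, a full agent is a source and envies nobody.

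**Proof.** Let $i$ be full and let $j\ne i$. At most one good of $X_i$ is relevant to $j$. If $j$ envied $X_i$, she would therefore envy a proper subset of it. Likewise, at most one good of $X_j$ is relevant to $i$, so the pair condition gives $v_i(X_i)\ge v_i(X_j)$. ∎

### 7.1 Update Rules 1 and 2

Rule 1 is Rule 1 of Section 5. It raises the total value, so it still increases $\phi$ after we take the clean part.

Rule 2 is taken from [15]: if $z\in X_0$ is relevant to a source $s$, give $z$ to $s$. Any other agent finds at most one relevant good in $X_s+z$. She envies neither $X_s$ nor $\{z\}$, so she does not envy $X_s+z$. The allocation stays clean and EFX, no value falls, and $\phi$ increases.

### 7.2 Update Rule 3

Suppose Rules 1 and 2 do not apply. We run the following *filling procedure*.

If all agents are full, give the pool to any one of them. Otherwise, set $R=X_0$ and visit in turn each source $s$ of $X$ that is not full.

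- If nobody envies $X_s\cup R$, give all of $R$ to $s$ and stop.
- Otherwise, choose a minimal envied set $S\subseteq X_s\cup R$. Make $S$ the bundle of $s$, and remove its goods from $R$.

**Lemma 7.2.** The filling procedure preserves EFX and changes no agent's value. The resulting allocation is complete or has an envy cycle.

**Proof.** No pool good is relevant to a source. If all agents are full, they are all sources by Lemma 7.1. The pool is then irrelevant to everyone, and the claim is immediate.

Otherwise, consider a set $S$ chosen for a source $s$. Nobody envies $X_0$, so $S\not\subseteq R$. Since $|X_s|\le1$, it follows that $X_s\subseteq S$. Thus $s$ keeps her good and receives only goods irrelevant to her. So no value changes, and all bundles are safe.

Nobody envies $X_s$, so $S$ also contains a good $z\in X_0$. Let $j$ be an agent who envies $S$. By minimality, $z$ is relevant to $j$. Hence $j$ is not a source of $X$, and in particular $j$ is not full in $X$.

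If the procedure stops in the first case, the allocation is complete. Suppose it never does, and let $U\ne\emptyset$ be the set of agents who are not full in $X$. Every source of $X$ in $U$ is now envied by an agent of $U$, as just shown. Every other agent of $U$ has kept her bundle and is envied as before, and by Lemma 7.1 her envier lies in $U$. So the envy graph has a cycle within $U$. ∎

Rule 3 applies if the filled allocation is incomplete. It rotates the bundles along an envy cycle of that allocation. This preserves EFX, lowers no value, and raises the total value.

### 7.3 Final Step

When no rule applies, we return the filled allocation.

**Theorem 7.3.** Let the valuations be monotone and $(\infty,1)$-bounded, and suppose they satisfy the pair condition. For every EFX allocation $X$, there is a complete EFX allocation in which every agent has at least her value in $X$.

**Proof.** Run the algorithm from the clean part of $X$. No update lowers a value. By Lemma 7.2, the returned allocation is EFX, and it is complete because Rule 3 does not apply. ∎

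## 8 Lower Bounds for Egalitarian EFX Allocations

All our lower bounds come from one restricted additive construction. It has $k$ groups arranged in a cycle. Any useful exchange needs one spare good for each group, but there are only $k-1$ spare goods.

### 8.1 The Construction

Fix integers $k\ge2$ and $b,r,L\ge1$ with $k(r+1)\le n$. Let $Z$ be a set of $k-1$ *spare* goods. Let $\mathcal P_1,\dots,\mathcal P_k$ be partitions of $Z$, each with at most $r$ nonempty blocks, all of size at most $b$.

Group $i$ has a *leader* $s_i$ and one *guard* for each block of $\mathcal P_i$. Any remaining agents join group 1. We call every non-leader a *follower*. Group indices are taken modulo $k$. Choose
$$0<\delta\le\frac1{(2b+1)L},\qquad a=b+\frac{1+\delta}{L},\qquad \tau=Lb+1.$$

| Goods | Value of each | Relevant to |
|---|---|---|
| a set $H_i$ of $L$ goods, for each group $i$ | $b$ | $s_i$ and the guards of group $i-1$ |
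| a set $E_j$ of $L$ goods, for each follower $j$ | $a$ | $j$ and her leader |
| one good $y_i$, for each group $i$ | $1$ | $s_i$ |
| each $z\in Z$ | $1+2\delta$ | the guards whose block contains $z$ |

Call the goods of the first two rows *large*. There are $nL$ of them. We have $v(H_i+y_i)=\tau$ and $v(E_j)=\tau+\delta$. The choice of $\delta$ gives
$$b(1+2\delta)+\delta<a. \tag{2}$$
In particular, all values lie in $[1,a]$.

**Lemma 8.1.** Every egalitarian EFX allocation of this instance discards all of $Z$.

**Proof.** Giving $H_i+y_i$ to each leader $s_i$ and $E_j$ to each follower $j$ is EFX and has minimum value $\tau$. So it suffices to consider an EFX allocation in which every agent has value at least $\tau$.

An agent's relevant goods that are not large are worth at most $b(1+2\delta)$ in total. With fewer than $L$ relevant large goods, her value would be at most
$$(L-1)a+b(1+2\delta)=\tau+\delta-a+b(1+2\delta)<\tau$$
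by (2). Hence every agent holds exactly $L$ large goods, all relevant to her.

Suppose a leader $s_i$ holds a good of some $E_j$. Then $j$ must be a guard who holds a good of $H_{i+1}$. Her large goods are worth at most
$$(L-1)a+b=\tau+\delta-\frac{1+\delta}{L}<\tau,$$
so she also holds a spare good. Moreover, $s_{i+1}$ lacks a good of $H_{i+1}$, so she holds a good of some $E_{j'}$ from her own group. Continuing around the cycle, we find $k$ guards who each hold a spare good. This contradicts $|Z|=k-1$.

Therefore each leader $s_i$ holds $H_i$, and each follower $j$ holds $E_j$. To reach $\tau$, the leader also holds $y_i$, and her value is exactly $\tau$. She envies $E_j$ for each follower $j$ in her group, so EFX forces $X_j=E_j$.

Finally, suppose some leader $s_{i+1}$ holds $z\in Z$. The guard of group $i$ whose block contains $z$ has value $\tau+\delta$. She values $X_{s_{i+1}}-y_{i+1}$ at $\tau+2\delta$ or more, which violates EFX. ∎

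When $L=1$, every good is relevant to at most $k$ agents. Two guards from different groups share exactly the intersection of their blocks. Any other two agents share at most one good.

### 8.2 Choosing the Parameters

**Theorem 8.2.** Let $n\ge4$ and $p\ge2$. In each case below, there is a restricted additive instance with $n$ agents in which every egalitarian EFX allocation discards at least the stated number of goods.

1. For any $\varepsilon>0$, a $(p,1)$-bounded instance with values in $[1,2+\varepsilon]$: $\ \min\{p,\lfloor\sqrt n\rfloor\}-1$ goods.
2. For any integer $q\ge2$, a $(p,q)$-bounded instance: $\ \min\{p,\ n/2,\ (qn^2)^{1/3}/6\}-2$ goods.
3. For any $\rho>1$, an instance with values in $[1,\rho]$: $\ \min\{n/4,\ \sqrt{\rho n}/2\}-2$ goods, and $\lfloor n/2\rfloor-1$ goods if $\rho\ge n/2$.

**Proof.** In each case we choose parameters and apply Lemma 8.1. If the chosen $k$ is less than 2, the stated bound is trivial.

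**Case 1.** Take $k=\min\{p,\lfloor\sqrt n\rfloor\}$, $L=b=1$, $r=k-1$ and $\delta\le\min\{\varepsilon,1/3\}$. Let all blocks be singletons. Then $k(r+1)=k^2\le n$, the instance is $(p,1)$-bounded, and $a=2+\delta$.

**Case 2.** We use a Reed–Solomon-type family of partitions. Let $t$ be the power of two with $q/4<t\le q/2$. Let $r\ge1$ be the smallest power of two with $2tr^3\ge n$. Put $k=\min\{p,\lfloor n/(2r)\rfloor\}$. Then $k(r+1)\le n$ and $k\le tr^2$. As $k\ge2$, we have $tr\ge2$.

Let $\mathbb F$ be the field with $tr$ elements, and let $K$ be an additive subgroup of order $t$. The set $\Omega=\mathbb F\times(\mathbb F/K)$ has $tr^2$ points. For each $(\alpha,\beta)\in\mathbb F^2$, partition $\Omega$ into $r$ blocks according to the value of
$$(x,\gamma)\ \longmapsto\ \gamma-(\alpha x^2+\beta x)\ \in\ \mathbb F/K.$$

Consider two blocks that come from different pairs $(\alpha,\beta)$ and $(\alpha',\beta')$. A common point is determined by its coordinate $x$, and $(\alpha-\alpha')x^2+(\beta-\beta')x$ must lie in one fixed coset of $K$. This nonconstant polynomial takes each value at most twice. So the two blocks share at most $2t\le q$ points.

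Choose $k$ of the $t^2r^2$ pairs, restrict their partitions to a set $Z$ of $k-1$ points, and drop empty blocks. With $L=1$ and $b=k-1$, the instance is $(p,q)$-bounded.

If $r=1$, then $n/(2r)=n/2$. If $r\ge2$, minimality gives $r^3<4n/t<16n/q$, and so $n/(2r)>(qn^2)^{1/3}/6$. The bound follows.

**Case 3.** Put $b=\lceil\rho\rceil-1$, so that $\rho/2\le b<\rho$. Choose $L\ge2/(\rho-b)$, so that $a\le\rho$. Take
$$k=\big\lfloor\min\{n/4,\ \sqrt{\rho n}/2\}\big\rfloor,\qquad r=\lceil(k-1)/b\rceil,$$
and split $Z$ into $r$ blocks of size at most $b$. Then $k(r+1)\le k^2/b+2k\le n$.

If $\rho\ge n/2$, then $b\ge\lfloor n/2\rfloor-1$, and we may instead take $k=\lfloor n/2\rfloor$ and $r=1$. ∎

In each class, the choice $k=2$ and $r=1$ already forces one discarded good. The additive constants can therefore be absorbed, and Theorems 5.2, 6.6, 7.3 and 8.2 give every entry in the last column of Table 1.

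**Remark 8.3.** The egalitarian requirement matters in these instances. For $L=1$, start from the allocation at the beginning of the proof of Lemma 8.1. Give each of $k-1$ leaders one spare good in place of her $y_i$, and give those $y_i$ to the last leader. The result is complete and EFX, but its minimum value is $b$ rather than $b+1$.

## References

[1] M. Afshinmehr, A. Ashuri, P. Mahmoudkhan, K. Mehlhorn, and A. M. Shahrezaei. EFX allocations exist on multi-graphs. arXiv:2606.18665, 2026.

[2] H. Akrami, N. Alon, B. R. Chaudhury, J. Garg, K. Mehlhorn, and R. Mehta. EFX: A simpler approach and an (almost) optimal guarantee via rainbow cycle number. *Operations Research*, 73(2):738–751, 2025.

[3] H. Akrami, S. Mackenzie, A. Mayorov, K. Mehlhorn, S. Srinivas, M. Suzuki, and C. Weidenbach. EFX need not exist. arXiv:2604.18216, 2026.

[4] H. Akrami, R. Rezvan, and M. Seddighin. An EF2X allocation protocol for restricted additive valuations. arXiv:2202.13676, 2022.

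[5] B. A. Berendsohn, S. Boyadzhiyska, and L. Kozma. Fixed-point cycles and approximate EFX allocations. In *MFCS*, 2022.

[6] B. Berger, A. Cohen, M. Feldman, and A. Fiat. Almost full EFX exists for four agents. In *AAAI*, 2022.

[7] I. Caragiannis, N. Gravin, and X. Huang. Envy-freeness up to any item with high Nash welfare: The virtue of donating items. In *EC*, 2019.

[8] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 7(3), 2019.

[9] S. Chashm Jahan, M. Seddighin, S.-M. Seyed-Javadi, and M. Sharifi. Rainbow cycle number and EFX allocations: (Almost) closing the gap. In *IJCAI*, 2023.

[10] B. R. Chaudhury, J. Garg, and K. Mehlhorn. EFX exists for three agents. *Journal of the ACM*, 71(1), 2024.

[11] B. R. Chaudhury, J. Garg, K. Mehlhorn, R. Mehta, and P. Misra. Improving EFX guarantees through rainbow cycle number. In *EC*, 2021.

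[12] B. R. Chaudhury, T. Kavitha, K. Mehlhorn, and A. Sgouritsa. A little charity guarantees almost envy-freeness. *SIAM Journal on Computing*, 50(4):1336–1358, 2021.

[13] G. Christodoulou, A. Fiat, E. Koutsoupias, and A. Sgouritsa. Fair allocation in graphs. In *EC*, 2023.

[14] I. Kakatelis, T. Lianeas, A. Sgouritsa, and M. M. Sotiriou. Almost EFX in hypergraphs. arXiv:2606.26948, 2026.

[15] A. Kaviani, M. Seddighin, and A. Shahrezaei. Almost envy-free allocation of indivisible goods: A tale of two valuations. arXiv:2407.05139, 2024.

[16] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

[17] T. Lianeas, A. Sgouritsa, and M. M. Sotiriou. EFX allocation in (multi)hypergraphs. arXiv:2608.03171, 2026.

[18] R. Mahara. Extension of additive valuations to general valuations on the existence of EFX. *Mathematics of Operations Research*, 49(2):1263–1277, 2024.

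[19] V. Prakash HV. $1/\sqrt2$-EFX allocations exist. arXiv:2611.41829, 2026.

[20] V. Sivashankar. A linear bound on the rainbow cycle number and approximate EFX. arXiv:2607.27455, 2026.

[21] H. Steinhaus. The problem of fair division. *Econometrica*, 16(1), 1948.
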